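# THE COMPACT SETS ON WHICH REGULARIZED LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS ARE UNIFORMLY SOLVABLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We characterize the compact subsets $C$ of a Hilbert space on which every continuous bifunction of Lipschitz type with constant $L$ has an equilibrium after a quadratic regularization of size $KL$, where $K$ depends only on $C$. The criterion is a bound on the variation of certain finite chains. On these sets a proximal scheme with a large enough parameter converges subsequentially to solutions, without convexity, prox-regularity or monotonicity. In the plane they are exactly the compact sets with empty interior and John complement. Among continua of Assouad dimension less than two, they are exactly the trees of bounded turning.

*Key words and phrases:* Nonconvex equilibrium problem, Lipschitz-type bifunction, Sewing lemma, John domain.

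2020 *Mathematics Subject Classification.* Primary 90C33, 49J40; Secondary 51F30.

## 1. INTRODUCTION

Let $C$ be a nonempty compact subset of a real Hilbert space $H$, and let $F:C\times C\to\mathbb R$ vanish on the diagonal. Without convexity, the equilibrium problem for $F$ is often replaced by its regularization

$$\text{(GEP)}\qquad \text{Find }\bar x\in C\ \text{ such that }\ F(\bar x,x)+\rho\|x-\bar x\|^2\ge0\quad\forall x\in C .$$

Bounkhel and Al-Senan [5] proved subsequential convergence of an implicit proximal method for (GEP). They take $C$ uniformly prox-regular and $F$ strongly monotone, with $F(x,\cdot)$ Lipschitz and uniformly regular. They assume that a solution exists, and their lower bound on $\rho$ becomes infinite as the regularity of $C$ or of $F(x,\cdot)$ is lost. Prox-regularity is also the setting of recent work on (GEP), such as [9].

Yet for $F(x,y)=g(y)-g(x)$ with $g$ continuous, $\rho=0$ suffices on every compact set. One may therefore hope to control $\rho$ by the amount by which $F$ violates the triangle inequality. This is measured by Mastroeni's condition [12]

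$$F(x,z)\le F(x,y)+F(y,z)+L\big(\|x-y\|^2+\|y-z\|^2\big)\quad\forall x,y,z\in C.\tag{1.1}$$

We say that $F$ is *of type $L$* if it is continuous, vanishes on the diagonal and satisfies (1.1). For instance, $\langle Tx,y-x\rangle+g(y)-g(x)$ is of type $\frac12\operatorname{Lip}T$ for every continuous $g$. We ask:

*For which compact sets $C$ is there a constant $K$ such that (GEP), with $\rho=KL$, is solvable for every bifunction of type $L$?*

For $L=0$, existence is known on all compact sets [4], and it extends to bifunctions whose sums over cycles are nonnegative [7]. For $L>0$, the closest results we know are the sewing lemmas, which concern an interval with the metric $|t-t'|^\alpha$. The case $\alpha>\frac12$ goes back to Young [17] (see [8]). The case $\alpha<\frac12$ appears in [11, 6], and there is a logarithmic loss at $\alpha=\frac12$ [6].

We answer the question for arbitrary compact sets by a single metric criterion. When it holds, solutions can be approximated by the explicit proximal scheme

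$$\text{(PS)}\qquad x_{k+1}\in\operatorname*{argmin}_{x\in C}\big\{F(x_k,x)+\rho\|x-x_k\|^2\big\}.$$

The criterion covers a cross, the Koch arc and the middle-thirds Cantor set, none of which is prox-regular. It excludes round circles and hence discs, so it complements the convex theory and does not contain it.

Section 2 introduces the criterion and collects the tools. In Section 3, Propositions 3.1 and 3.2 lead to the characterization and the convergence of (PS) in Theorem 3.3. Theorems 3.5 and 3.6 then identify the sets geometrically, for continua of Assouad dimension less than two and for all compact planar sets.

## 2. PRELIMINARIES

We write $\mathbb B$ for the closed unit ball and $d_S$ for the distance to a set $S$. A *chain* is a finite sequence $X=(x_0,\dots,x_n)$ in $C$. Its *links* are the pairs $(x_{i-1},x_i)$, and its *pieces* are the chains $X[i,j]=(x_i,\dots,x_j)$. It is *closed* if $x_n=x_0$. Put

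$$F(X)=\sum_{i=1}^nF(x_{i-1},x_i),\qquad E(X)=\sum_{i=1}^n\|x_i-x_{i-1}\|^2,$$

$$V_s(X)=\max_{0=i_0<\dots<i_m=n}\ \sum_{k=1}^m\|x_{i_k}-x_{i_{k-1}}\|^s .$$

We call $E(X)$ the *energy* of $X$.

**Definition 2.1.** A chain $X$ is *taut* if $E(X[i,j])\le2\|x_i-x_j\|^2$ for all $i<j$. The set $C$ is *subquadratic* if there are $s\in\,]1,2[$ and $A\ge1$ such that

$$V_s(X)\le A\|x_0-x_n\|^s\quad\text{for every taut chain }X\text{ in }C.$$

Pieces of taut chains are taut. If $x_i=x_j$ in a taut chain, then $X[i,j]$ is constant. When estimating $V_s$, we may therefore assume that the points are distinct.

Here are two examples.

(1) The arc $\{\mathbf 1_{[0,t]}:0\le t\le1\}\subset L^2[0,1]$ is not subquadratic. The chain given by $t=i/n$ is taut and has $V_s\ge n^{1-s/2}$.

(2) Suppose that, for some $c\in\,]0,1]$, every taut chain with $n\ge1$ has a link of length at least $c\|x_0-x_n\|$. Then $C$ is subquadratic.

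Indeed, choose $s\in\,]1,2[$ with $\theta:=2^{1-s/2}(1-c^2/2)^{s/2}<1$. Removing the longest link leaves two taut chains of total energy at most $(1-c^2/2)E(X)$. Induction and concavity give
$$\sum_i\|x_i-x_{i-1}\|^s\le(1-\theta)^{-1}E(X)^{s/2}.$$
The hypothesis, applied to pieces, bounds $V_s(X)$ by $c^{-s}$ times this sum.

This example includes every set on which $\|x-y\|^p$ is a metric for some $p>2$. For a taut chain in such a set,
$$\|x_0-x_n\|^p\le2\|x_0-x_n\|^2\max_i\|x_i-x_{i-1}\|^{p-2}.$$

We shall twice use the following configuration. The *turning* of a taut chain with distinct points is

$$\Lambda=\max\left\{\frac{\|x_i-x_m\|}{\|x_i-x_j\|}:\ i\le m\le j,\ i<j\right\},$$

so that $\operatorname{diam}X[i,j]\le2\Lambda\|x_i-x_j\|$. Pass to a piece for which the maximum is attained with $i=0$ and $j=n$. Put $a=x_m$, $w=\|x_0-x_n\|$ and $R=\|x_0-a\|=\Lambda w$. Then

$$\|x_i-x_j\|\ge w/4\quad\text{whenever } i\le m\le j\text{ and }\|x_i-a\|\ge R/4.\tag{2.1}$$

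We call $(x_0,\dots,x_n,x_0)$ the *extremal loop*. Its energy is at most $3w^2$, and its links have length at most $\sqrt2\,w$.

For $u,v:C\to\mathbb R$, let $\omega_{u,v}(x,y)=u(x)v(y)-u(y)v(x)$. On a closed chain, telescoping gives

$$\omega_{u,v}(X)=\sum_i\big(u(x_{i-1})+u(x_i)\big)\big(v(x_i)-v(x_{i-1})\big).\tag{2.2}$$

Detecting loops by such pairs of Lipschitz functions is an idea used in [16].

**Definition 2.2.** (a) The set $C$ has *Assouad dimension less than two* if there are $c>0$ and $q<2$ with the following property. For $0<\delta\le R$, every $\delta$-separated subset of $C$ of diameter at most $R$ has at most $c(R/\delta)^q$ points.

(b) A *tree* is a locally connected continuum containing no simple closed curve. Any two of its points $x,y$ are joined by a unique arc, which lies in every subcontinuum containing them [13, Chapter X]. The tree has *bounded turning* if there is $D$ such that this arc always has diameter at most $D\|x-y\|$.

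(c) A compact set $C\subset\mathbb R^2$ has *John complement* if there is $J\ge1$ such that every $p\notin C$ is the origin of a path to infinity whose points $z$ satisfy $\|z-p\|\le Jd_C(z)$.

Besides McShane's extension of real Lipschitz functions, we use two known results.

**Proposition 2.3** ([10]). *Let $C\subset\mathbb R^2$. Suppose there is $\varepsilon>0$ such that, for every $r>0$, every disc of radius $r$ centered in $C$ contains a disc of radius $\varepsilon r$ missing $C$. Then $C$ has Assouad dimension less than two.*

**Proposition 2.4** (Whitney; see [15, Chapter VI]). *Let $C\subset\mathbb R^2$ be compact and let $T:C\to\mathbb R^2$ be Lipschitz. Suppose that $\phi:C\to\mathbb R$ satisfies $|\phi(y)-\phi(x)-\langle Tx,y-x\rangle|\le K\|x-y\|^2$ on $C$. Then $\phi$ extends to a function $f$ on $\mathbb R^2$ whose gradient is Lipschitz and equals $T$ on $C$.*

## 3. MAIN RESULTS

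We begin by constructing a potential. The first step is Young's point-removal argument [17]. The last is the usual passage from cycles to potentials, as in [7].

**Proposition 3.1.** *Let $C$ be subquadratic with constants $s,A$, and put*
$$K_0=(2A)^{2/s}\sum_{k\ge1}k^{-2/s},\qquad K=6K_0+8 .$$
*For every $F$ of type $L$ there is a continuous $\phi:C\to\mathbb R$ such that*
$$\phi(y)-\phi(x)\le F(x,y)+KL\|x-y\|^2\quad\forall x,y\in C.\tag{3.1}$$

*Proof.* Let $X$ be taut. Consider a subsequence with the same endpoints and $m\ge2$ links. Two consecutive links have lengths $\ell,\ell'$ with $\ell^s+\ell'^s\le2V_s(X)/(m-1)$. By (1.1), deleting their common point increases the sum of $F$ by at most
$$L(\ell^2+\ell'^2)\le L\big(2V_s(X)/(m-1)\big)^{2/s}.$$
Deleting all interior points in this way gives
$$F(x_0,x_n)\le F(X)+K_0L\|x_0-x_n\|^2.\tag{3.2}$$

Put $G(x,y)=F(x,y)+KL\|x-y\|^2$. We prove that $G(X)\ge0$ for every closed chain, by induction on the number of links. A closed taut chain is constant, so suppose that $X$ is not taut. Choose $i<j$ with $j-i$ minimal such that
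$$e:=E(X[i,j])>2\|x_i-x_j\|^2 .$$
Then $j-i\ge2$ and $X[i,j-1]$ is taut. Moreover,
$$\|x_i-x_{j-1}\|^2\le\big(\sqrt{e/2}+\sqrt e\big)^2\le3e .$$
By (1.1) and (3.2),
$$F(x_i,x_j)\le F(x_i,x_{j-1})+F(x_{j-1},x_j)+4Le\le F(X[i,j])+(3K_0+4)Le .$$
Replace $X[i,j]$ by the single link $(x_i,x_j)$. The resulting closed chain $X'$ has fewer links, and $E(X')\le E(X)-e/2$. The choice of $K$ gives $G(X)\ge G(X')\ge0$.

Fix $o\in C$, and let $\phi(y)$ be the infimum of $G(X)$ over chains from $o$ to $y$. It is finite, being at least $-G(y,o)$. Appending a link gives (3.1). Hence $-G(y,x)\le\phi(y)-\phi(x)\le G(x,y)$, and $\phi$ is continuous. □

For the converse, an inequality with exponent two must be improved to one with a smaller exponent.

**Proposition 3.2.** *Suppose there is $\kappa\ge0$ such that*
$$|\omega_{u,v}(X)|\le\kappa E(X)\tag{3.3}$$
*for all closed chains $X$ and all 1-Lipschitz $u,v:C\to\mathbb R$. Then $C$ is subquadratic, with constants depending only on $\kappa$.*

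*Proof. Step 1: the turning is bounded.* Consider an extremal loop with $\Lambda\ge6$, so that its links have length at most $R/4$. Take
$$u=\min\{d_{\{x_m,\dots,x_n\}},\,w/4\},\qquad v=\max\{\|\cdot-a\|,\,R/2\}.$$
If $v$ changes along a link of $X[0,m]$, both endpoints are at distance at least $R/4$ from $a$. By (2.1), $u=w/4$ at both. Thus $X[0,m]$ contributes $\frac w2(v(a)-v(x_0))=-wR/4$ to (2.2).

The piece $X[m,n]$ contributes zero, and the closing link contributes at most $w^2/4$ in absolute value. So (3.3) gives $(\Lambda-1)w^2/4\le3\kappa w^2$. In all cases, therefore, $\Lambda\le12\kappa+6$. With $B=24\kappa+12$, every taut chain satisfies
$$\operatorname{diam}X[i,j]\le B\|x_i-x_j\|.\tag{3.4}$$

*Step 2: a test curve.* We use a lacunary series of the kind classically used to show that Young's theorem is sharp. Identify $\mathbb R^2$ with $\mathbb C$, and let
$$h(t)=\frac1{34}\sum_{k=1}^N2^{-k}e^{2\pi \mathrm i\,4^kt},\qquad 0\le t\le1 .$$
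For $\tau=|t-t'|>0$, splitting the sum at $2^k=\tau^{-1/2}$ gives
$$|h(t)-h(t')|\le\tfrac1{34}(4\pi+4)\sqrt\tau\le\tfrac12\sqrt\tau .$$
Also $\int_0^1\det(h,h')\,dt=2\pi N/34^2$. Fix $N$ so that this integral exceeds $3\kappa$. Then choose $\eta\in\,]0,1[$ so small that $2\eta\operatorname{Lip}h\le1$ and
$$\sum_i\det\big(h(t_{i-1}),h(t_i)\big)>3\kappa\tag{3.5}$$
whenever $0=t_0\le\dots\le t_n=1$ has steps at most $\eta$. For $d\ge0$ we have
$$|t-t'|\le d^2+\eta d\ \Longrightarrow\ |h(t)-h(t')|\le d.\tag{3.6}$$
This follows from the Hölder bound if $d\ge\eta$, and from the Lipschitz bound if $d\le\eta$.

*Step 3: the variation is bounded.* Put $s=2-\eta/2$. Let $X$ be taut with distinct points, and write $d_{ij}=\|x_i-x_j\|$ and $V_{ij}=V_s(X[i,j])$. We claim that
$$A^*:=\max_{i<j}V_{ij}/d_{ij}^s<5B^2/\eta .$$
Suppose not. Passing to a piece, assume that the maximum is attained at $(0,n)$. Condition (3.3) is invariant under dilations of $C$, so we may also assume $d_{0n}=1$. The numbers $t_i=V_{0i}/A^*$ then increase from $0$ to $1$.

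Let $i<j$. A subsequence of $X[0,j]$ has at most one link $(x_k,x_l)$ with $k<i<l$. By (3.4), all distances in $X$ are at most $B$, and $d_{il}\le Bd_{ij}$. Hence
$$d_{kl}^s\le d_{ki}^s+sB^{s-1}d_{il}\le d_{ki}^s+2B^2d_{ij}.$$
It follows that
$$V_{0j}\le V_{0i}+V_{ij}+2B^2d_{ij}.\tag{3.7}$$
Links of $X$ have length at most $\sqrt2$, so (3.7) gives $t_i-t_{i-1}\le5B^2/A^*\le\eta$.

The weighted arithmetic-geometric mean inequality gives $d^s\le(s-1)d^2+(2-s)d$. Using (3.7) again,
$$t_j-t_i\le d_{ij}^s+\frac{2B^2}{A^*}d_{ij}\le d_{ij}^2+\eta d_{ij}.$$
By (3.6), the map $x_i\mapsto h(t_i)$ is 1-Lipschitz. Extend its two components to 1-Lipschitz functions $u,v$ on $C$.

The closed chain $(x_0,\dots,x_n,x_0)$ has energy at most $3$. Since $h(1)=h(0)$, the sum of $\omega_{u,v}$ along it is the left side of (3.5). This contradicts (3.3) and proves the claim. □

We can now answer the question of the introduction.

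**Theorem 3.3.** *For a nonempty compact set $C\subset H$, the following are equivalent, with constants depending only on one another.*

(1) *There is $K$ such that (GEP), with $\rho=KL$, is solvable for every $L\ge0$ and every $F$ of type $L$.*

(2) *The same holds for those $F$ of type $L$ that are also Lipschitz and monotone, that is, $F(x,y)+F(y,x)\le0$.*

(3) *There is $\rho\ge0$ such that (GEP) is solvable on the graph in $H\times\mathbb R^3$ of every map $C\to\mathbb R^3$ with 1-Lipschitz components, for every $F(z,z')=\langle Tz,z'-z\rangle$ with $T$ affine, monotone and 1-Lipschitz.*

(4) *Inequality (3.3) holds for some $\kappa$.*

(5) *$C$ is subquadratic.*

*Suppose that these conditions hold, that $F$ is of type $L$, and that $\rho>KL$ with $K$ as in Proposition 3.1. Then every sequence generated by (PS) satisfies $\sum_k\|x_{k+1}-x_k\|^2<\infty$, and all its cluster points solve (GEP).*

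*Proof.* (5)⇒(1). By (3.1), any minimizer of $\phi$ is a solution.

(1)⇒(2) is immediate, and (4)⇒(5) is Proposition 3.2.

(1)⇒(3). The parametrization $\iota$ of the graph satisfies $\|x-y\|\le\|\iota x-\iota y\|\le2\|x-y\|$. So $F(\iota x,\iota y)$ is of type $2$ on $C$, and $\rho=2K$ works.

(2)⇒(4). Let $u,v$ be 1-Lipschitz, and put $U=(u,v)$ and $\omega=\omega_{u,v}$. The identity
$$\omega(x,y)+\omega(y,z)-\omega(x,z)=\det(Uy-Ux,\,Uz-Uy)$$
shows that $\omega$ is of type $1$. Put $G(x,y)=\omega(x,y)+\kappa\|x-y\|^2$.

If (3.3) fails for $u,v$, then some closed chain has $G(X)<0$, after reversal if necessary. Take one with the fewest links, so that $x_0,\dots,x_{n-1}$ are distinct. Write $G(X)=-n\varepsilon$. We can define $\psi$ on these points by
$$\psi(x_{i+1})-\psi(x_i)=-G(x_i,x_{i+1})-\varepsilon ,$$
because the right sides sum to zero. Let $M>0$ be a common Lipschitz constant for $\psi$ and the functions $G(\cdot,x_i)$. Extend $\psi$ to $C$ by
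$$\psi(x)=\min_{0\le i<n}\{\psi(x_i)+M\|x-x_i\|\}.$$
For any $x\in C$, an index $i$ attaining this minimum satisfies
$$G(x,x_{i+1})+\psi(x_{i+1})-\psi(x)\le G(x_i,x_{i+1})+\psi(x_{i+1})-\psi(x_i)=-\varepsilon.\tag{3.8}$$
Thus (GEP) with $\rho=\kappa$ has no solution for $F_0(x,y)=\omega(x,y)+\psi(y)-\psi(x)$. This bifunction is Lipschitz, skew-symmetric and of type $1$. So (2) gives (4) with $\kappa=K$.

(3)⇒(4). Suppose that (3.3) fails for $\kappa=4\rho$, and construct $F_0$ as above. Take
$$\iota x=\big(x,u(x),v(x),\psi(x)/M\big),\qquad T(x,\xi_1,\xi_2,\xi_3)=(0,-\xi_2,\xi_1,M).$$
Then $\langle T\iota x,\iota y-\iota x\rangle=F_0(x,y)$ and $\rho\|\iota x-\iota y\|^2\le\kappa\|x-y\|^2$. So (3.8) contradicts (3).

Finally, (PS) is well defined by compactness. Comparison with $x=x_k$ gives $F(x_k,x_{k+1})+\rho\|x_{k+1}-x_k\|^2\le0$. By (3.1),
$$(\rho-KL)\|x_{k+1}-x_k\|^2\le\phi(x_k)-\phi(x_{k+1}),$$
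which proves summability. For every $x\in C$,
$$F(x_k,x)+\rho\|x-x_k\|^2\ge F(x_k,x_{k+1})+\rho\|x_{k+1}-x_k\|^2 .$$
The right side tends to zero by uniform continuity. Passing to the limit along any convergent subsequence gives (GEP). □

To recognize subquadratic sets, we use a condition saying that the two halves of a loop must keep meeting. The *$D$-ball* of a link $(x,y)$ is $x+D\|x-y\|\mathbb B$.

**Proposition 3.4.** *Let $C$ have Assouad dimension less than two, and let $D\ge1$. Suppose that for every closed chain $X$, every $0<m<n$ and almost every $t\in\,]0,\|x_0-x_m\|[$, some point at distance $t$ from $x_m$ lies both in the $D$-ball of a link of $X[0,m]$ and in the $D$-ball of a link of $X[m,n]$. Then $C$ is subquadratic.*

*Proof.* Apply the hypothesis to an extremal loop with $\Lambda\ge8D$ and to $t\in\,]R/2,R[$. All the $D$-balls have radius at most $R/4$. The two given balls therefore have centers $x_i,x_j$ with $i<m\le j\le n$ and $\|x_i-a\|\ge R/4$. By (2.1), one of the two links has length at least $w/(8D)$.

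On the $D$-ball of a link of length $\ell$, the distance to $a$ ranges over an interval of length at most $2D\ell$. Summing over the links of the loop,
$$\frac R2\le\sum_{\ell\ge w/(8D)}2D\ell\le\frac{16D^2}{w}\sum\ell^2\le48D^2w .$$
Thus $\Lambda\le96D^2$, and (3.4) holds with $B=192D^2$.

Now take a subsequence of any taut chain, and put $r=B\|x_0-x_n\|$. Consider its links with length in $]2^{-k-1}r,2^{-k}r]$. By (3.4), their initial points are $2^{-k-1}r/B$-separated, so there are at most $c(2^{k+1}B)^q$ of them. For $\max\{1,q\}<s<2$ we obtain
$$V_s(X)\le c(2B)^qB^s\|x_0-x_n\|^s\sum_{k\ge0}2^{-k(s-q)}.\qquad\square$$

**Theorem 3.5.** *A continuum $C\subset H$ of Assouad dimension less than two satisfies the conditions of Theorem 3.3 if and only if it is a tree of bounded turning.*

*Proof.* Let $C$ be such a tree, with constant $D\ge1$, and let $X$ be a closed chain. The arc from $x_0$ to $x_m$ lies in the union of the arcs joining consecutive points of $X[0,m]$. It is therefore covered by the $D$-balls of these links, and likewise by those of $X[m,n]$. Proposition 3.4 applies.

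For the converse, we first show that two points of any subcontinuum are joined within it by chains of arbitrarily small energy. Take a chain between them with links of length at most $\delta$ and with the fewest points. Its even-numbered points are $\delta$-separated, so its energy is $O(\delta^{2-q})$.

Given $x,y\in C$, replace each such chain by a subsequence of least energy with the same endpoints. These subsequences are taut, so their diameters are at most $A^{1/s}\|x-y\|$. Their longest links tend to zero with $\delta$. A Hausdorff limit of their vertex sets is thus a continuum containing $x,y$ with the same diameter bound. In particular, $C$ is locally connected.

It remains to exclude a simple closed curve. Divide one into consecutive arcs $\Gamma_1,\dots,\Gamma_4$, and let $\varepsilon>0$ be the smaller of the two distances between opposite arcs. Put $u=\min\{d_{\Gamma_1},\varepsilon\}$ and $v=\min\{d_{\Gamma_2},\varepsilon\}$. Concatenate chains of small energy joining the endpoints within each arc. Only $\Gamma_3$ contributes to (2.2), and it contributes $2\varepsilon^2$. This contradicts (3.3). □

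In the plane, no hypothesis on dimension or connectedness is needed.

**Theorem 3.6.** *For a nonempty compact set $C\subset\mathbb R^2$, the following are equivalent.*

(1) *$C$ satisfies the conditions of Theorem 3.3.*

(2) *Some $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient satisfies $\nabla f(\xi)=(-\xi_2,\xi_1)$ for all $\xi\in C$.*

(3) *$C$ has empty interior and John complement.*

*Proof.* (1)⇒(2). Apply (3.1) to $F(x,y)=\det(x,y)$, with the variables in both orders. This gives the hypothesis of Proposition 2.4 for $T\xi=(-\xi_2,\xi_1)$.

(2)⇒(3). The field $W(\xi)=(\xi_1-\partial_2f,\ \xi_2+\partial_1f)$ is $\lambda$-Lipschitz for some $\lambda$, vanishes on $C$, and has divergence $2$ almost everywhere. Hence $C$ has empty interior and $\|W\|\le\lambda d_C$. By Liouville's formula, the flow of $W$ multiplies areas by $e^{2t}$.

Fix $\tau>0$ with $e^\tau>1+4\lambda\tau$, and put $b=\frac12+2\lambda\tau$. Let $p\notin C$ and $\delta=d_C(p)$. Some trajectory starting in $p+\frac\delta2\mathbb B$ reaches $\{d_C=2\delta\}$ by time $\tau$. Otherwise the image of this disc would lie in $p+b\delta\mathbb B$, and comparing areas would give $e^\tau\le2b$.

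Join $p$ to the start of that trajectory by a segment, and follow the trajectory until $d_C$ first equals $2\delta$. This path has length at most $b\delta$. By Gronwall's inequality, $d_C\ge e^{-\lambda\tau}\delta/2$ along it. Repeating the construction with $2\delta,4\delta,\dots$ gives a path to infinity as in Definition 2.2(c), with $J=4be^{\lambda\tau}$.

(3)⇒(1). Given $x\in C$ and $r>0$, choose $p\notin C$ within $r/4$ of $x$. Its John path contains a point $z$ with $\|z-p\|=r/2$, and then $d_C(z)\ge r/(2J)$. By Proposition 2.3, $C$ has Assouad dimension less than two.

We check the other hypothesis of Proposition 3.4 with $D=J+1$. Let $\Gamma$ be the polygon of a closed chain $X$. Let $N_1$ and $N_2$ be the unions of the $D$-balls of $X[0,m]$ and of $X[m,n]$.

If the John path from $p\notin C$ meets a side $[x,y]$ of $\Gamma$ at $z$, then
$$\|p-x\|\le(J+1)\|z-x\|\le D\|x-y\|.$$
So the winding number of $\Gamma$ vanishes outside $N_1\cup N_2\cup C$. Since it is locally constant off $\Gamma$ and $C$ has empty interior, it vanishes outside $N_1\cup N_2$.

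For all but finitely many $t\in\,]0,\|x_0-x_m\|[$, the circle $S$ of radius $t$ about $x_m$ avoids the vertices and meets the sides transversally. The sets $S\cap N_1$ and $S\cap N_2$ are nonempty finite unions of closed arcs or points. Suppose they are disjoint.

The winding number is then zero just beyond both ends of each component of $S\cap N_1$. Hence the signed number of crossings of $\Gamma$ through $S\cap N_1$ is zero. But these are exactly the crossings of the polygonal path from $x_0$ to $x_m$. That path starts outside $S$ and ends inside, so their signed number is $\pm1$. This contradiction completes the proof. □

**Remark 3.7.**

(1) The dimension two in Theorem 3.5 is sharp. The arc in Example (1) of Section 2 has bounded turning and Assouad dimension two, and it is not subquadratic. On the other hand, by [14], any compact $Y\subset H$ with the metric $\|x-y\|^{1/p}$, $p>2$, embeds isometrically in a Hilbert space. Its image is subquadratic by Example (2). Thus there are subquadratic simple closed curves of every Assouad dimension $p>2$, and no topological type of compact set is excluded.

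(2) Apart from condition (3), Theorem 3.3 uses only the metric of $C$, so it holds for every compact metric space. For the interval with metric $|t-t'|^\alpha$, $0<\alpha\le1$, its conditions hold exactly when $\alpha\ne\frac12$. This agrees with the sewing results recalled in the introduction.

(3) Condition (2) of Theorem 3.6 says that $C$ lies in the projection of the characteristic set of a $C^{1,1}$ graph in the first Heisenberg group. The size of such sets was studied by Balogh [3]; see [2] for more general tangency sets. Theorem 3.6 characterizes the compact sets with this property. For the related connection between John domains and the divergence equation in Sobolev spaces, see [1].
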